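# Jointly Sparse Blind Deconvolution of Gaussian Inputs on an Arbitrary Support: O(log K) Channels at Prime Length N ≥ K²

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an invertible filter of length $N$ from its circulant convolutions with $L$ inputs. The inputs have independent standard Gaussian entries on a common unknown support of size $K$, and the support is arbitrary rather than random. When $K^2\le N$, the existing guarantee for this model requires about $\kappa^8K^6N^3$ channels, where $\kappa$ is the condition number of the filter. We prove that if $N$ is prime and $K^2\le N$, then $O(\log(K/\delta))$ channels suffice for exact recovery with probability $1-\delta$, whatever the value of $\kappa$. The algorithm uses polynomially many exact arithmetic operations. A more general bound covers every length and every support without cyclic symmetry, in terms of how densely the support meets the cosets of subgroups. For prime $N$ and $K$ below a small multiple of $\sqrt N$, a variant with $O(\log N\log(N/\delta))$ channels tolerates inverse-polynomial noise that is independent of the inputs.

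## 1 Introduction

In multichannel blind deconvolution one observes
$$y_l=g\circledast x_l\in\mathbb R^N,\qquad l=1,\dots,L,$$
and must find both the filter $g$ and the inputs $x_l$. When all channels view the same sparse scene, as the antennas of a radar do, the inputs share a support. Wang, Guo, Yang, Chen and Shi [1] analyzed this problem under the following assumptions, which we keep throughout.

- **(A1)** The support $\Omega\subset\mathbb Z_N$ is fixed and unknown, and has size $K\ge1$. It is *non-uniform*: $\Omega+s\ne\Omega$ for all $s\neq0$.
- **(A2)** The entries $x_l(a)$, $a\in\Omega$, are independent standard Gaussian variables.
- **(A3)** The circulant matrix $\mathcal C(g)$ is invertible.

Exact recovery means finding $h$ such that $g\circledast h$ is a nonzero multiple of a canonical basis vector. This determines the filter and the inputs up to the unavoidable scaling and shift.

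For $K^2\le N$, it is shown in [1] that Riemannian optimization gives approximate recovery from about $\kappa^8K^6N^3$ channels. The simulations in [1] succeed with a few dozen at most. We ask how many channels an efficient algorithm really needs.

The main obstacle is the generality of (A1). A random support is almost disjoint from its shifts, an interval almost coincides with its small shifts, and every intermediate behavior can occur. We show that our channel count need only reflect one kind of structure, namely concentration on cosets. For a subgroup $H\neq\{0\}$ of $\mathbb Z_N$, put
$$K_H=\min_{c\in\Omega}|\Omega\cap(c+H)|,\qquad \Lambda=\max_{H\ne\{0\}}\frac{K_H^2}{|H|}.$$
Non-uniformity says exactly that $K_H<|H|$ for every such $H$. Hence $\Lambda<K$. If $N$ is prime, then $\Lambda=K^2/N$.

### 1.1 Contributions

All statements assume (A1)–(A3) and hold with probability at least $1-\delta$.

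1. For prime $N$ and $K^2\le N$, every support is handled with $O(\log(K/\delta))$ channels and polynomially many exact arithmetic operations (Corollary 1). Recovery is exact, and the channel count depends on neither $N$ nor $\kappa$.
2. For every $N$ and every integer $J\ge1$, exact recovery is possible with $O\big(J(1+\Lambda)^{1+1/J}\log(N/\delta)\big)$ channels and $L^2N^{J+O(1)}$ operations (Theorem 1). Some supports need more than $\Lambda$ channels even for identifiability (Proposition 3).
3. For prime $N$ and $K\le c\sqrt N$, we give a stable algorithm that uses $O(\log N\log(N/\delta))$ channels (Theorem 2). Suppose the noise is independent of the inputs and has norm at most $\varepsilon\,\sigma_{\min}(\mathcal C(g))$ in each channel, where $\varepsilon\le N^{-8}$. Then the support is found exactly up to a shift, and the error is at most $8\varepsilon$. This addresses, for small noise, a question left open in [1].

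The central step is Proposition 2. Given any set that contains a translate of the support and fills less than half of $\mathbb Z_N$, a logarithmic number of channels reduces the rest of the problem at prime length to linear algebra.

### 1.2 Relations to Prior Art

Li, Lee and Bresler [2, Theorem 4.3] proved identifiability for non-uniform supports when the inputs span a space of dimension $K$, which requires $L\ge K$. Their later results replace the Fourier matrix by a generic or random matrix [3, 4]. The algorithmic guarantees in [5–8] assume independent random supports in the different channels and use a number of channels polynomial in $N$.

When enough zero positions of the inputs are known in advance, the filter can be found from a null space [9, 10]. We use the same null spaces, but must discover the zero positions and control the extra solutions. Mulleti, Lee and Eldar [11] prove identifiability from two coprime channels for linear convolution, where supports do not wrap around. We know of no earlier polynomial-time guarantee for an arbitrary unknown support in the circulant model with a logarithmic number of channels.

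Several ingredients are borrowed. Our preconditioner is the square of the one in [1, 6–8]. Starting from an observed sample is an idea of Spielman, Wang and Wright [12]. Lemma 2 goes back to Flanders [13]. The extremal subspace in Lemma 5 is a weighted form of the shrunk subspaces that characterize noncommutative rank [14]. Intersecting a set with its translates is a standard device in additive combinatorics, as in Hamidoune's isoperimetric method [15].

### 1.3 Notations and Organization

Vectors are indexed by $\mathbb Z_N$, with $N\ge2$, and $\|\cdot\|$ is the Euclidean norm. We write
$$(u\circledast v)(n)=\sum_a u(n-a)v(a),\qquad \check u(n)=u(-n),\qquad \widehat u(k)=\sum_nu(n)e^{-2\pi i nk/N}.$$
A vector is *invertible* if its DFT has no zero. The canonical basis vectors are $e_t$, and $S^ae_t=e_{t+a}$. The space of vectors supported on $T$ is $\mathbb C^T$, called a *coordinate subspace*, and $P_T$ is the projection onto it. The support of a subspace is the union of the supports of its elements. The letters $c,C,C_1,C_2$ in estimates denote positive absolute constants, and $0<\delta\le1/2$. Running times count exact arithmetic operations and comparisons.

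Section 2 collects preliminaries. Section 3 develops the three steps of the method, and Section 4 combines them. Section 5 treats noise, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Reparameterization

To a trial inverse filter $h$ we associate $q=g\circledast h$, so that
$$h\circledast y_l=q\circledast x_l .$$
The map $h\mapsto q$ is a linear bijection that commutes with shifts. The algorithms work with $h$, while the analysis works with $q$. A subspace of vectors $q$ is *known* if we have a real basis of the corresponding space of vectors $h$. Dimensions, shifts and intersections of known subspaces can be computed without knowing $g$.

For $D\subset\mathbb Z_N$, define
$$T(D)=\{t:\ t+\Omega\subset D\}.$$

### 2.2 Two Standard Lemmas

A *batch* is a set of channels.

**Lemma 1.** *Let $F$ be a positive semidefinite quadratic form on $\mathbb R^\Omega$ with trace $\mu>0$. For a batch $\mathcal B$ of size $m$, put $Y=(m\mu)^{-1}\sum_{l\in\mathcal B}F(x_l)$. Then*
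$$\mathbb P[|Y-1|\ge s]\le2e^{-ms^2/8}\quad(0<s\le1),$$
*and $\mathbb E\,Y^{-p}\le2^p$ for integers $1\le p\le m/4$.*

*Proof.* Diagonalizing $F$ writes $Y$ as a convex combination of variables distributed as $\chi_m^2/m$. Such a variable $Y_0$ satisfies $\mathbb Ee^{\theta(Y_0-1)}\le e^{2\theta^2/m}$ for $|\theta|\le m/4$ [16, Chapter 2], and
$$\mathbb EY_0^{-p}=\prod_{i=1}^p\frac m{m-2i}\le 2^p.$$
Jensen's inequality transfers both bounds to $Y$. The tail bound follows by taking $\theta=\pm ms/4$. ∎

**Lemma 2.** *If $A$ has maximal rank in a complex linear space of matrices, then $B(\ker A)\subset\operatorname{im}A$ for every $B$ in that space.*

*Proof.* Suppose $Av=0$ and $Bv\notin\operatorname{im}A$. Let $Av_1,\dots,Av_r$ be a basis of $\operatorname{im}A$. For small $s\ne0$, the vectors $(A+sB)v_i$ and $s^{-1}(A+sB)v=Bv$ are independent. This contradicts maximality. ∎

## 3 Jointly Sparse Blind Deconvolution with an Arbitrary Support

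We first find a set that contains a translate of $\Omega$. We then use it to produce a known coordinate subspace. Finally, we shrink that subspace by intersecting it with its shifts. Non-uniformity is not needed in this section.

### 3.1 Locating a Superset of the Support

Take disjoint batches $\mathcal B_{\rm w},\mathcal B_0,\dots,\mathcal B_J,\mathcal B_{\rm e}$, each of size $m$. Define the preconditioner $\mathcal R$ and an auxiliary vector $\phi$ by
$$\widehat{\mathcal Ry}=\frac{\overline{\widehat y}}{\sum_{l\in\mathcal B_{\rm w}}|\widehat y_l|^2},\qquad 
\widehat\phi(k)=\frac1{Y_k},\qquad Y_k=\frac1{Km}\sum_{l\in\mathcal B_{\rm w}}|\widehat x_l(k)|^2 .$$
The denominators are almost surely nonzero, and Lemma 1 applies to each $Y_k$. For real $z$,
$$g\circledast\mathcal R(g\circledast z)=(Km)^{-1}\,\phi\circledast\check z. \tag{1}$$

Form the families of trial filters
$$\mathcal F_0=\{\mathcal Ry_l:\ l\in\mathcal B_0\},\qquad
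\mathcal F_j=\Big\{\mathcal R\Big(\sum_{l\in\mathcal B_j}(h\circledast y_l)(u)\,y_l\Big):\ h\in\mathcal F_{j-1},\ u\in\mathbb Z_N\Big\}$$
for $1\le j\le J$. For each trial filter, compute the row energies
$$E_q(n)=\frac1m\sum_{l\in\mathcal B_{\rm e}}(q\circledast x_l)(n)^2 .$$
The *candidate list* consists of all nonempty superlevel sets of these functions. It has at most $2mN^{J+1}$ members. By (1), it does not depend on $g$.

For fixed $q$, the mean of $E_q(n)$ is
$$\sigma_q^2(n)=\sum_{a\in\Omega}q(n-a)^2,\qquad\text{and}\qquad \sum_n\sigma_q^2(n)=K\|q\|^2 .$$
The *peak* of $q$ is the first index $t$ at which $|q|$ is largest. On $t+\Omega$ we have $\sigma_q^2\ge\|q\|_\infty^2$. This bound holds for every support, because overlaps between shifts can only increase the variance.

**Lemma 3.** *Let $m\ge8$. With probability at least $1-5e^{-m/8}$, some $q=\phi\circledast\check x_l$ with $l\in\mathcal B_0$ satisfies*
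$$\|q\|_\infty\ge\tfrac14,\qquad\|q\|^2\le160K .$$

*Proof.* The average of $Y_k$ over $k$ is $(Km)^{-1}\sum_{l\in\mathcal B_{\rm w}}\|x_l\|^2$. It is at most 2, except with probability $2e^{-m/8}$. By convexity, $\phi(0)=N^{-1}\sum_kY_k^{-1}\ge1/2$.

Let $p=\lfloor m/4\rfloor$. By Parseval's identity and Jensen's inequality, $\|\phi\|^p\le N^{-1}\sum_kY_k^{-p}$. Lemma 1 then gives $\|\phi\|\le4$, except with probability $2^{-p}$.

Condition on such a $\phi$ and fix $b\in\Omega$. For each $l\in\mathcal B_0$, the entry $q(-b)=\sum_a\phi(a-b)x_l(a)$ is centered Gaussian with variance at least $1/4$. So $|q(-b)|\ge1/4$ with probability at least $0.6$. Also $\mathbb E\|q\|^2\le16K$, so $\|q\|^2>160K$ has probability at most $0.1$. Each $l$ therefore succeeds independently with probability at least $1/2$. ∎

**Lemma 4.** *Let $q\neq0$ be independent of $\mathcal B_{\rm e}$ and have peak $t$. With probability at least $1-2(K+1)e^{-m/32}$,*
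$$E_q(n)\ge\tfrac12\sigma_q^2(n)\ \text{ for all } n\in t+\Omega,\qquad\sum_nE_q(n)\le\tfrac32K\|q\|^2 .$$

*Proof.* Apply Lemma 1 to these $K+1$ quadratic forms. ∎

These two lemmas already give a superset of size $O(K^2)$, which is useful when $K^2$ is a small fraction of $N$. The families $\mathcal F_j$ handle larger $K$.

**Proposition 1.** *Suppose that*
$$C(1+K^2/N)^{1+1/J}\log(K/\delta)\le m\le K .$$
*With probability at least $1-\delta$, some candidate $D$ contains a translate of $\Omega$ and satisfies $|D|\le\min\{3N/8,\ 7680K^2\}$.*

*Proof.* Put
$$r=K^2/N,\qquad\ell=\log(K/\delta),\qquad c_0=1/2560,\qquad\rho(q)=K\|q\|_\infty^2/\|q\|^2 .$$
We discard $O(K^2)$ events below, each of probability at most $e^{-4\ell}$ when $C$ is large. Since $K\ge m$ is then large, their total probability is less than $\delta$.

Call $q$, with peak $t$, *revealing* if $\sigma_q^2(u)\ge8K\|q\|^2/N$ for all $u\in t+\Omega$. Every $q$ with $\rho(q)\ge8r$ is revealing. Lemma 3 provides a member of $\mathcal F_0$ with $\rho(q)\ge c_0$.

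*A filter that is not revealing can be improved.* Let $q$ come from $\mathcal F_{j-1}$, be chosen using only the earlier batches, and satisfy $\rho(q)\ge c_0$. Suppose it is not revealing. Then $c_0<8r$, so $N=O(K^2)$. Lemma 1 and a union bound over $k$ give
$$\|\phi-e_0\|\le\max_k|\widehat\phi(k)-1|\le C_1\sqrt{\ell/m}\le1 . \tag{2}$$

Choose $u\in t+\Omega$ with $\sigma_q^2(u)<8K\|q\|^2/N$. Define the unit vector $\psi(a)=q(u-a)/\sigma_q(u)$ on $\Omega$, and put $b=u-t$. Then
$$\gamma:=\psi(b)^2\ge\frac{\rho(q)}{8r},\qquad\text{so}\qquad m\gamma\ge \frac{Cc_0\ell}{8} .$$

For $l\in\mathcal B_j$ let $w_l=\langle\psi,x_l\rangle=(q\circledast x_l)(u)/\sigma_q(u)$. By (1), the member of $\mathcal F_j$ built from $q$ and $u$ corresponds to a multiple of $q^+=\phi\circledast\check z$, where
$$z=\|w\|^{-1}\sum_{l\in\mathcal B_j}w_lx_l=\|w\|\psi+\xi .$$
Here $\xi$ is standard Gaussian on the orthogonal complement of $\psi$ in $\mathbb R^\Omega$. Outside the discarded events,
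$$m/2\le\|w\|^2\le2m,\qquad\|\xi\|^2\le2K,\qquad\Big|\sum_a\phi(a-b)\xi(a)\Big|\le C_2\sqrt\ell .$$
With (2), and for $C$ large, this gives
$$|q^+(-b)|\ge\sqrt{m/2}\,\big(\sqrt\gamma-C_1\sqrt{\ell/m}\big)-C_2\sqrt\ell\ge\tfrac12\sqrt{m\gamma}.$$
Also $\|q^+\|^2\le4\|z\|^2\le16K$, because $m\le K$. Hence
$$\rho(q^+)\ge\frac{m\gamma}{64}\ge\frac{m}{512\,r}\,\rho(q)\ge\frac8{c_0}(1+r)^{1/J}\rho(q).$$

After $J$ improvements we would have $\rho\ge8r$. So a revealing $q$ is reached within $J$ steps. Since $\rho\le K$ and $\rho$ at least doubles at each step, only $O(\log K)$ steps enter the union bound.

*A revealing filter gives a superset.* The revealing $q$ is independent of $\mathcal B_{\rm e}$. Let $t$ be its peak. Then
$$\tau:=\min_{u\in t+\Omega}\sigma_q^2(u)\ge\|q\|^2\max\{8K/N,\ c_0/K\}.$$
By Lemma 4, the candidate $D=\{n:E_q(n)\ge\tau/2\}$ contains $t+\Omega$ and has at most $3K\|q\|^2/\tau$ elements. ∎

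### 3.2 Removing Accidental Cancellations

Hold out the last channel, and define the known subspace
$$V(D)=\{q\in\mathbb C^N:\ \operatorname{supp}(q\circledast x_l)\subset D\ \text{ for } l=1,\dots,L-1\}.$$
It contains $\mathbb C^{T(D)}$, but it can be much larger. For example, deleting one point of $D$ can remove $K$ elements from $T(D)$, although it imposes only $L-1$ equations. The extra solutions come from cancellations among the amplitudes.

The held-out channel exposes these cancellations. Repeat the update
$$D\leftarrow D\cup\operatorname{supp}\big(V(D)\circledast x_L\big) \tag{3}$$
until nothing changes, and call the result the *closure* $\overline D$. The danger is that the closure fills all of $\mathbb Z_N$. The next lemma supplies a set that it will not leave.

For a subspace $W$, write $\Omega W=\sum_{a\in\Omega}S^aW$.

**Lemma 5.** *For every $D$ there is a set $T^*$, depending only on $D$ and $\Omega$, with the following properties. The set $D^*=D\cup(T^*+\Omega)$ has at most $2|D|$ elements. Moreover, with $Z^*=\mathbb Z_N\setminus D^*$, every subspace $W\supset\mathbb C^{T^*}$ satisfies*
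$$\dim W-|T^*|\le2\dim P_{Z^*}(\Omega W). \tag{4}$$

*Proof.* Put $\mathcal N(W)=P_{D^c}(\Omega W)$ and $f(W)=\dim W-2\dim\mathcal N(W)$. We have
$$\mathcal N(W+W')=\mathcal N(W)+\mathcal N(W'),\qquad\mathcal N(W\cap W')\subset\mathcal N(W)\cap\mathcal N(W').$$
Therefore $f(W+W')+f(W\cap W')\ge f(W)+f(W')$. The sum of two maximizers of $f$ is thus a maximizer, and there is a unique largest maximizer $W^*$.

The modulation $\Theta=\operatorname{diag}(e^{2\pi in/N})$ commutes with $P_{D^c}$, and it commutes with each shift up to a scalar. So $f(\Theta W)=f(W)$, and uniqueness gives $\Theta W^*=W^*$. The eigenvalues of $\Theta$ are distinct, so $W^*=\mathbb C^{T^*}$ for some set $T^*$.

Now $\mathcal N(W^*)=\mathbb C^{D^*\setminus D}$. From $f(W^*)\ge f(\{0\})=0$ we obtain
$$2|D^*\setminus D|\le|T^*|\le|D^*|,$$
and hence $|D^*|\le2|D|$.

If $W\supset W^*$, then $\mathcal N(W)$ contains $\mathbb C^{D^*\setminus D}$, so
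$$\dim\mathcal N(W)=|D^*\setminus D|+\dim P_{Z^*}(\Omega W).$$
The inequality $f(W)\le f(W^*)$ is then (4). ∎

**Proposition 2.** *Almost surely, the following hold for all nonempty $D\subset\mathbb Z_N$ simultaneously.*

1. *$V(\overline D)=\mathbb C^{T(\overline D)}$.*
2. *If $L>2+3\log(2|D|)$, then $|\overline D|\le2|D|$.*

*Proof.* There are finitely many sets $D$, so it suffices to establish each almost sure property for a fixed set.

The space $V(D)$ is independent of $x_L$. If $n\in\operatorname{supp}V(D)+\Omega$, then $(q\circledast x_L)(n)$ is a nonzero linear form in $x_L$ for some $q\in V(D)$. Hence, almost surely,
$$\operatorname{supp}\big(V(D)\circledast x_L\big)=\operatorname{supp}V(D)+\Omega .$$
At a fixed point of (3), this gives $\operatorname{supp}V(\overline D)\subset T(\overline D)$. The first claim follows.

For the second claim, take $T^*,D^*,Z^*$ from Lemma 5 and set
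$$V_l=\{q:\ P_{Z^*}(q\circledast x_i)=0\text{ for }i\le l\},\qquad j_l=\dim V_l-|T^*| .$$
Each $V_l$ contains $\mathbb C^{T^*}$. Since $x_1$ is almost surely invertible, $j_1\le|D^*|\le2|D|$.

Condition on $x_1,\dots,x_{l-1}$, and consider the linear space of maps
$$V_{l-1}\to\mathbb C^{Z^*},\qquad q\mapsto P_{Z^*}(q\circledast x),\qquad x\in\mathbb C^\Omega .$$
The real vectors $x$ whose map does not have maximal rank lie in the zero set of a nonzero polynomial. So the map of $x_l$ almost surely has maximal rank. Its kernel is $V_l$ and its rank is $j_{l-1}-j_l$. By Lemma 2, its image contains $P_{Z^*}(\Omega V_l)$. Inequality (4) now gives
$$j_l\le2(j_{l-1}-j_l),\qquad\text{that is,}\qquad j_l\le\tfrac23\,j_{l-1}.$$

It follows that $j_{L-1}\le(2/3)^{L-2}\cdot2|D|<1$, so $V(D^*)=\mathbb C^{T^*}$. For any subset of $D^*$, the update (3) can therefore add only points of $T^*+\Omega\subset D^*$. Thus $\overline D\subset D^*$. ∎

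Because the proposition holds for all sets at once, it applies to candidates computed from the same channels. The algorithm never has to find $D^*$.

### 3.3 Breaking the Shift Symmetry

**Lemma 6.** *Suppose that $\mathbb C^T$ is known, where $\emptyset\ne T\ne\mathbb Z_N$. With $N^{O(1)}$ operations one can find a proper subgroup $H$ and a real invertible $h$ such that $g\circledast h$ is supported on a coset of $H$.*

*Proof.* Start with $V=\mathbb C^T$. As long as some $u$ satisfies $0<\dim(V\cap S^uV)<\dim V$, replace $V$ by $V\cap S^uV$. This replaces $T$ by $T\cap(T+u)$, and it happens fewer than $N$ times.

At the end, every translate of $T$ that meets $T$ equals $T$. So $T$ is a coset of the proper subgroup $H=\{u:S^uV=V\}$.

Let $h_1,\dots,h_d$ be the real basis representing $V$. Its span contains an invertible vector, because $V$ contains some $e_t$. For each $k$, the polynomial $\sum_is^{i-1}\widehat h_i(k)$ is therefore nonzero, and it has degree less than $N$. Thus $h=\sum_is^{i-1}h_i$ is invertible for some $s\in\{1,\dots,N^2\}$. ∎

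For prime $N$, the only proper subgroup is $\{0\}$, and Lemma 6 completes the recovery.

## 4 Algorithm

### 4.1 Descent Through Subgroups

Suppose that $q=g\circledast h$ is invertible and supported on $t+H$. Fix a coset $c+H$ and a point $a_0\in c-t+H$. For $n\in H$,
$$(h\circledast y_l)(c+n)=\sum_{a\in H}q(c-a_0+n-a)\,x_l(a_0+a). \tag{5}$$
This is an instance of the same problem on the cyclic group $H$. Its inputs are the restrictions of the $x_l$ to $a_0+H$. Its filter is invertible, because its DFT values are those of $q$ up to phases. We can therefore repeat Section 3 on $H$.

**Algorithm 1.** The input is $y_1,\dots,y_L$ and an integer $J\ge1$. Set $m=\lfloor L/(J+3)\rfloor$, $h=e_0$ and $H=\mathbb Z_N$. While $H\ne\{0\}$, do the following.

1. For each coset of $H$ on which the vectors $h\circledast y_l$ do not all vanish, form the instance (5).
2. For each instance, compute the closure of $H\setminus\{0\}$. If $m\ge1$, also compute the closures of all its candidates.
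3. Select an instance and a closure with $0<\dim V(\overline D)<|H|$. If there is none, report failure.
4. Apply Lemma 6 on $H$ to obtain a subgroup $H'$ and a filter $h'$. Extend $h'$ by zero, and set $h\leftarrow h'\circledast h$ and $H\leftarrow H'$.

Return $h$.

The algorithm is deterministic and does not need to know $K$.

### 4.2 Recovery Analysis

Let $\nu(N)\le N$ be the number of divisors of $N$.

**Theorem 1.** *Assume (A1) and (A2), let $J\ge1$ be an integer, and suppose that*
$$L\ge\min\Big\{K+1,\ \ CJ(1+\Lambda)^{1+1/J}\log\frac{K\nu(N)}\delta\Big\}.$$
*With probability at least $1-\delta$, simultaneously for all invertible filters $g$, Algorithm 1 returns $h$ such that $g\circledast h=se_t$ for some $s\ne0$ and $t\in\mathbb Z_N$. It uses at most $L^2N^{J+O(1)}$ operations.*

*Proof.* Almost surely, Proposition 2 holds for the inputs restricted to every occupied coset of every subgroup. Every space selected in step 3 is then a coordinate subspace. Hence $g\circledast h$ remains invertible and supported on a coset of $H$, and $|H|$ at least halves in each round. It remains to show that step 3 never fails.

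For each subgroup $H\ne\{0\}$, fix in advance a coset containing exactly $K_H$ points of $\Omega$. Let $\Omega'\subset H$ be the support of the corresponding instance. Its candidates and closures do not depend on the filter, so they do not depend on the earlier rounds.

Suppose first that $K_H\le L-1$. The first $L-1$ restricted inputs almost surely span $\mathbb C^{\Omega'}$. For $D=H\setminus\{0\}$, this gives
$$V(D)=\mathbb C^{H\setminus(-\Omega')},\qquad\overline D=D .$$
By (A1), the dimension $|H|-K_H$ lies strictly between $0$ and $|H|$. This case covers every $H$ when $L\ge K+1$.

Suppose next that $K_H\ge L$. Then $L$ satisfies the second bound in the theorem, and $m\le K_H$. Since $K_H^2/|H|\le\Lambda$, Proposition 1 applies with failure probability $\delta/\nu(N)$. It gives a candidate $D$ that contains a translate of $\Omega'$ and satisfies
$$|D|\le\min\{3|H|/8,\ 7680K^2\}.$$
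For $C$ large, Proposition 2 gives $|\overline D|\le3|H|/4$. So $T(\overline D)$ is nonempty and is not all of $H$, as required.

A union bound over the fewer than $\nu(N)$ nonzero subgroups proves the probability claim. There are at most $\log_2N$ rounds, at most $N$ instances per round, and $O(LN^{J+1})$ closures per instance. Each closure requires at most $N$ null-space computations on matrices with at most $LN$ rows and $N$ columns. ∎

**Corollary 1.** *Let $N$ be prime, let $\Omega$ be any support with $1\le K\le\sqrt N$, and assume (A2) and (A3). If $L\ge C\log(K/\delta)$, then Algorithm 1 with $J=1$ achieves exact recovery with probability at least $1-\delta$, using $L^2N^{O(1)}$ operations.*

*Proof.* Here (A1) is automatic, $\Lambda\le1$ and $\nu(N)=2$. ∎

For prime lengths, this replaces the requirement of about $\kappa^8K^6N^3$ channels in [1] by a logarithm of $K$. For composite lengths, a dependence on subgroups cannot be avoided. The following is the dimension count of [2], applied inside a subgroup.

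**Proposition 3.** *Let $H$ be a subgroup of order $K+1\ge3$, and let $\Omega=H\setminus\{0\}$. Then $\Omega$ is non-uniform and $K-1<\Lambda<K$. If $L<K$, the observations do not determine the filter up to scaling and shift.*

*Proof.* A period of $\Omega$ must lie in $H$ and fix the missing point, so it is zero. Also $K^2/(K+1)\le\Lambda<K$.

The real vectors $q$ supported on $H$ with $(q\circledast x_l)(0)=0$ for all $l$ form a space of dimension at least $K+1-L\ge2$. This space contains $e_0$. It therefore contains an invertible $q$ near $e_0$ with at least two nonzero entries. The filter $\mathcal C(q)^{-1}g$ and the inputs $q\circledast x_l$ give the same observations, and these inputs are again supported on $\Omega$. ∎

## 5 Extension to the Noisy Setting

Algorithm 1 relies on exact ranks. We now replace them by spectral tests with polynomial margins. Throughout this section, $N$ is prime and $K\le c\sqrt N$ for a small constant $c$. In particular, $N$ is large.

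We observe $y_l'=g\circledast x_l+\zeta_l$, where
$$\|\zeta_l\|\le\varepsilon\,\sigma_{\min}(\mathcal C(g)),\qquad\varepsilon\le N^{-8}. \tag{6}$$
The filter and the noise are jointly independent of the inputs, so we treat them as fixed. Then $y_l'=g\circledast x_l'$ with $\|x'_l-x_l\|\le\varepsilon$.

For real $q$, define
$$F_{\mathcal B,Z}(q)=\frac1{|\mathcal B|}\sum_{l\in\mathcal B}\|P_Z(q\circledast x_l)\|^2 ,$$
and define $F'_{\mathcal B,Z}$ in the same way from the $x_l'$. We identify quadratic forms with their matrices. By the triangle inequality,
$$\big|\sqrt{F'(q)}-\sqrt{F(q)}\big|\le\sqrt N\varepsilon\|q\|,\qquad\text{so}\qquad\tfrac12F-N\varepsilon^2I\preceq F'\preceq2F+2N\varepsilon^2I. \tag{7}$$
The primed forms are available as functions of $h$. Their ratios, their generalized eigenvalues and traces of the form $\operatorname{tr}(F_1'^{-1}F_2')$ are unchanged by the substitution $q=g\circledast h$.

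Fix a batch $\mathcal A$, and write $A_D=F_{\mathcal A,D^c}$ and $A'_D=F'_{\mathcal A,D^c}$. The form $A_D$ involves only the coordinates outside $T(D)$. Call $D$ *$\beta$-clean* if
$$A_D(q)\ge\beta\sum_{t\notin T(D)}q(t)^2\quad\text{for all }q .$$

Put $\operatorname{har}(d)=\sum_{i=1}^d1/i$ and $\lambda=8\operatorname{har}(K)$. With $d_t=|(t+\Omega)\setminus D|$, call $D$ *balanced* if
$$\sum_{t\in n-\Omega}\frac1{d_t}\le\lambda\quad\text{for all }n\notin D .$$

**Lemma 7.** *Every set $D_0$ has a balanced superset with at most $|D_0|+N/8$ elements. The set $\Omega$ is itself balanced.*

*Proof.* Minimize $\sum_t\operatorname{har}(d_t)+\lambda|D|$ over $D\supset D_0$. Comparison with $D_0$ gives $\lambda|D\setminus D_0|\le N\operatorname{har}(K)$. Comparison with $D\cup\{n\}$ gives the balance condition at $n$.

Now take $D=\Omega$. Then $d_{t+t'}\le d_t+d_{t'}$, and $d_t\geq1$ for $t\ne0$. Let $U_d=\{t:d_t\le d\}$. Since $\sum_t(K-d_t)=K^2$, we have $|U_{K/2}|\le2K<N$.

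For $1\le d\le K/2$, let $j=\lfloor K/(2d)\rfloor\ge K/(4d)$. The $j$-fold sumset of $U_d$ lies in $U_{K/2}$. The Cauchy–Davenport inequality $|U+U'|\ge\min\{N,|U|+|U'|-1\}$ [18, Theorem 5.4] gives $j(|U_d|-1)\le2K$. Thus $|U_d|-1\le8d$.

For $n\notin\Omega$, the set $n-\Omega$ consists of $K$ nonzero elements. Among them, the $i$-th smallest value of $d_t$ is therefore at least $i/8$. Summing the reciprocals proves balance. ∎

**Lemma 8.** *A balanced set $D\neq\mathbb Z_N$ chosen independently of $\mathcal A$ is $\frac12$-clean with probability at least $1-N e^{-|\mathcal A|/(17\lambda)}$.*

*Proof.* On the coordinates outside $T(D)$, define $B_a=P_{D^c}S^a\operatorname{diag}(d_t^{-1/2})$ for $a\in\Omega$. Then
$$\sum_aB_a^\top B_a=I,\qquad\sum_aB_aB_a^\top\preceq\lambda I .$$
Let $Q_{ab}=B_a^\top B_b$ and $G_l=\sum_{a,b}x_l(a)x_l(b)Q_{ab}$. Then $G_l\succeq0$ and $\mathbb EG_l=I$. The Gaussian fourth-moment formula gives
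$$\mathbb E(G_l-I)^2=\tfrac12\sum_{a,b}(Q_{ab}+Q_{ab}^\top)^2\preceq2\sum_{a,b}Q_{ab}Q_{ab}^\top\preceq2\lambda I .$$

We use the matrix Bernstein inequality [17, Theorem 1.4]. For independent centered symmetric matrices $X_l\preceq I$ of dimension at most $N$ with $\|\sum_l\mathbb EX_l^2\|\le v$, it states that
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_lX_l\Big)\ge s\Big]\le N\exp\Big(-\frac{s^2/2}{v+s/3}\Big).$$
Take $X_l=I-G_l$, $v=2\lambda|\mathcal A|$ and $s=|\mathcal A|/2$. With the stated probability, $A_D(q)\ge\frac12\sum_td_tq(t)^2$ for all $q$. ∎

**Theorem 2.** *Let $N$ be prime and $1\le K\le c\sqrt N$. Assume (A2), (A3) and (6), with the filter and noise jointly independent of the inputs. Suppose that $L\ge C\log N\log(N/\delta)$. There is a polynomial-time algorithm that, given $K$ and the noisy observations, returns with probability at least $1-\delta$ a translate $t+\Omega$ and a vector $h$ such that*
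$$\min_{s=\pm1}\left\|\frac{g\circledast h}{\|g\circledast h\|}-se_t\right\|\le8\varepsilon .$$

*Proof.* Put half of the channels in $\mathcal A$. Divide the others into $\lceil\log_2N\rceil+4$ small batches of a common size $m$, which is a large multiple of $\log(N/\delta)$. We apply Lemma 8 twice and Lemma 1 at most $mN^{O(1)}$ times. The total failure probability is at most $\delta$ when $C$ is large.

Let $M'=K^{-1}F'_{\mathcal A,\mathbb Z_N}$. Applying Lemma 1 at each frequency and using (7) gives
$$\tfrac14I\preceq M'\preceq2I .$$
The algorithm explores polynomially many branches. In Steps 1–3 we follow one that succeeds.

*Step 1: a superset.* Use three small batches to form the candidates of Section 3.1 from $\mathcal F_0$ alone. Lemmas 3 and 4 give a noiseless $q$, with peak $t_0$, such that $E_q\ge1/32$ on $t_0+\Omega$ and $\sum_nE_q(n)\le240K^2$.

Lemma 1 places every $Y_k$, and its analogue for $\mathcal B_{\rm e}$, in $[1/2,3/2]$. The noise therefore changes $\widehat\phi$ by $O(\sqrt N\varepsilon)$ and changes $q$ by $O(N\varepsilon)$ in norm. It changes each $\sqrt{E_q(n)}$ by $O(N^2\varepsilon)$.

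Hence the noisy superlevel set $D_0$ at height $1/64$ contains $t_0+\Omega$ and lies in $\{E_q\ge1/128\}$. For $c$ small, $|D_0|\le N/4$. By Lemmas 7 and 8, $D_0$ has a $\frac12$-clean superset $D^*$ with $|D^*|\le3N/8$.

*Step 2: finding a clean set.* Put $\eta=N^{-11}$. For $n\notin D$ and an unused small batch $\mathcal B$, define an ideal score and a computable score:
$$s_D(n)=\sum_{t\in n-\Omega}\big[(A_D+\eta I)^{-1}\big]_{tt},\qquad s'_D(n)=\operatorname{tr}\big[(A'_D+\eta M')^{-1}F'_{\mathcal B,\{n\}}\big].$$
Both increase with $D$. Call $D$ *$\Gamma$-closed* if $s_D(n)\le\Gamma$ for all $n\notin D$. Adding violating points one at a time produces the least $\Gamma$-closed superset, denoted $\operatorname{cl}_\Gamma(D)$. Define $\operatorname{cl}'_\Gamma(D)$ in the same way from $s'$.

The set $D^*$ is $2K$-closed, because it is $\frac12$-clean. Conversely, suppose $D$ is $\Gamma$-closed with $\Gamma\le N^9$. Every $t\notin T(D)$ lies in $n-\Omega$ for some $n\notin D$. So the block of $(A_D+\eta I)^{-1}$ outside $T(D)$ has trace at most $N^{10}$, and $D$ is $N^{-11}$-clean.

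By (7),
$$\tfrac15(A_D+\eta I)\preceq A'_D+\eta M'\preceq3(A_D+\eta I).$$
If $(D,n)$ is independent of $\mathcal B$, then $\operatorname{tr}[(A_D+\eta I)^{-1}F_{\mathcal B,\{n\}}]$ has conditional mean $s_D(n)$. Lemma 1 places it within a factor $1\pm\frac12$ of this mean. Using (7) again,
$$s_D(n)/12-1\le s'_D(n)\le15s_D(n)+1. \tag{8}$$

Let $(D,\Gamma)$ be independent of $\mathcal B$, with $\Gamma\ge2$, and compute $D'=\operatorname{cl}'_{16\Gamma}(D)$. Apply (8) at all points outside $\operatorname{cl}_\Gamma(D)$, and along one sequence of additions leading to $\operatorname{cl}_{256\Gamma}(D)$. These are at most $2N$ applications, all chosen independently of $\mathcal B$. Monotonicity gives
$$\operatorname{cl}_{256\Gamma}(D)\subset D'\subset\operatorname{cl}_\Gamma(D).$$

Define the *excess* of $(D,\Gamma)$ to be $|\operatorname{cl}_\Gamma(D)\setminus D|$. The pair $(D',\Gamma)$ has excess $|\operatorname{cl}_\Gamma(D)\setminus D'|$. The pair $(D,256\Gamma)$ has excess at most $|D'\setminus D|$. So one of the two has at most half the original excess.

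The algorithm starts from $(D_0,2K)$ and explores both pairs for $\lceil\log_2N\rceil$ rounds, with a fresh batch in each round. There are at most $2N$ leaves. One of them has excess zero, with
$$D_0\subset D\subset D^*,\qquad\Gamma\le2K(2N)^8\le N^9 .$$
This set $D$ is $N^{-11}$-clean and satisfies $1\le|T(D)|<N/2$.

*Step 3: isolating one shift.* If $D$ is $\beta$-clean, then $D\cap(D+u)$ is $\beta/2$-clean. Indeed,
$$A_{D\cap(D+u)}\succeq\tfrac12(A_D+A_{D+u}),\qquad T(D\cap(D+u))=T(D)\cap(T(D)+u).$$
When $\beta\ge N^{-12}$, (7) and the min–max principle show that $|T(D)|$ is the number of generalized eigenvalues of $(A'_D,M')$ below $N^{-13}$. It can therefore be computed.

If $2\le|T|<N/2$, there is $u$ with $1\le|T\cap(T+u)|\le|T|/2$. Otherwise, for all $u,v\in T-T$, the sets $T\cap(T+u)$ and $T\cap(T-v)$ would meet, giving $u+v\in T-T$. Then $T-T=\mathbb Z_N$ by primality, and
$$|T|^2=\sum_u|T\cap(T+u)|>N|T|/2,$$
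a contradiction.

So at most $\log_2N$ intersections produce an $N^{-12}$-clean set with $T(D)=\{t_1\}$. Branches on which this procedure does not finish are discarded. Let $q$ minimize $A'_D/M'$, normalized so that $\|q\|=1$. Comparison with $e_{t_1}$ gives $A'_D(q)\le8N^{-15}$. Hence $A_D(q)\le18N^{-15}$, and $1-q(t_1)^2\le18N^{-3}$.

*Step 4: selecting the support.* Let $\mathcal B$ be the last small batch. Among all vectors $q$ produced in Step 3 and all sets $D$ of size $K$, minimize $F'_{\mathcal B,D^c}(q)/M'(q)$. For each $q$, this is done by sorting the row energies.

Apply Lemma 1 to each $q$ and each row. For unit $q$ and every $D$, it places $F_{\mathcal B,D^c}(q)$ within a factor $1\pm\frac12$ of
$$\sum_tq(t)^2\,|(t+\Omega)\setminus D| .$$
For the successful branch and $D=t_1+\Omega$, the ratio being minimized is thus $O(N^{-2})$. If $D$ is not a translate of $\Omega$, the displayed sum is at least 1, and the ratio exceeds $1/10$. So the selected set is a translate $D=t+\Omega$.

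*Step 5: the final estimate.* Return the $h$ that minimizes $A'_D/M'$, and let $q$ be the unit vector along $g\circledast h$. By Lemmas 7 and 8, $\Omega$ is $\frac12$-clean, and hence so is $D$. Since $A'_D(e_t)\le\varepsilon^2$, minimality gives $A'_D(q)\le8\varepsilon^2$. For $p=q-q(t)e_t$, (7) and the triangle inequality yield
$$0.7\,\|p\|\le\sqrt{A'_D(p)}\le(\sqrt8+1)\varepsilon .$$
The distance from $q$ to the nearer of $\pm e_t$ is at most $\sqrt2\|p\|\le8\varepsilon$. ∎

## 6 Conclusion

For Gaussian inputs, an invertible filter and prime length $N\ge K^2$, we have shown that a number of channels logarithmic in $K$ permits exact recovery in polynomial time on every support. Theorem 1 extends the guarantee to all lengths and all non-uniform supports through the parameter $\Lambda$. Theorem 2 gives stability under inverse-polynomial noise when $N$ is prime and $K\le c\sqrt N$.

Three questions remain. We do not know whether a constant number of channels suffices for efficient recovery on every support in the setting of Corollary 1. Proposition 3 does not show that our dependence on $K^2/N$ is necessary for prime $N$ when $K$ is much larger than $\sqrt N$. Finally, the noise threshold $N^{-8}$ and the running times have not been optimized, and the results do not cover constant signal-to-noise ratios.
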